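# Near Neighbor Search with Doubly Logarithmic Approximation for $p$-Wasserstein Distance and Its Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study near neighbor search among $N$ probability distributions on an arbitrary $n$-point metric space, where all masses are multiples of $1/U$. For every constant $\varepsilon>0$ and every $p\in[1,\infty]$, we give a randomized data structure for the $p$-Wasserstein distance with approximation factor $O(\log\log(nU))$. In expectation, it uses $N^{1+\varepsilon}\mathrm{poly}(n,U)$ space, $N^{\varepsilon}\mathrm{poly}(n,U)$ query time and $\mathrm{poly}(N,n,U)$ preprocessing time. The factor does not depend on $p$, and it also holds for the robust partial Wasserstein (RPW) and Lévy–Prokhorov distances. For $p\ge2$, the published factors known to us are polynomial in the support size.

The result follows from a general theorem about closeness relations that are described by small linear programs. That theorem also gives an $O(\log\log m)$-approximation for every norm whose unit ball is given as a projection of a polytope with $m$ facets. Thus Indyk's approximation factor for $\ell_\infty$ extends from polytopes with few facets to polytopes with small extended formulations.

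## 1. Introduction

Let $(X,\mathrm d)$ be a metric space with $n$ points, and let $\mu,\nu$ be probability distributions on $X$. A *partial plan* is a function $\sigma:X\times X\to\mathbb R_{\ge0}$ whose marginals are at most $\mu$ and $\nu$. Its cost is

$$\mathrm{cost}_p(\sigma):=\Big(\sum_{v,v'}\sigma(v,v')\,\mathrm d(v,v')^p\Big)^{1/p}.$$

For $p=\infty$, the cost is the largest distance that $\sigma$ uses. Let $W_{p,1-\beta}(\mu,\nu)$ be the least cost of a partial plan of mass at least $1-\beta$. The *$p$-Wasserstein distance* is $W_p=W_{p,1}$, and $W_\infty$ is also called the bottleneck distance. The *$(p,k)$-RPW distance* of Raghvendra et al. (2024) is the least $\beta$ with $W_{p,1-\beta}(\mu,\nu)\le k\beta$. For $p=\infty$ and $k=1$, it is the Lévy–Prokhorov distance.

In the *$c$-approximate near neighbor problem*, we preprocess a set $Y$ of $N$ objects and a radius $r$. Given a query within distance $r$ of some member of $Y$, we must return, with probability at least $0.9$, a member within distance $cr$. Trying geometrically spaced radii gives approximate nearest neighbors. The aim is space nearly linear in $N$ and query time far below $N$, both polynomial in the size of one object.

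**The case $p=1$:** Embedding the ground metric into a random tree embeds $W_1$ into $\ell_1$, which gives $c=O(\log n)$ (Charikar, 2002; Fakcharoenphol et al., 2003). Backurs et al. (2020) developed a practical refinement. For uniform distributions on $s$ points in Euclidean space, Jayaram et al. (2024) obtained $c=\tilde O(\log s)$ by data-dependent hashing.

**Larger values of $p$:** Lahn et al. (2025) point out that tree methods have led to search structures for $p=1$, and that sensitivity to noise blocks these methods for $p\ge2$. They approximate a single distance within a factor $O(\log n)$ by combining $p$ trees. They also give an additive approximation of the RPW distance whose exponent does not grow with $p$. Both algorithms solve a transport problem for the given pair, so they do not help to avoid a scan of $Y$.

Embeddings face obstacles as well. For $p>1$, the space $W_p$ over $\mathbb R^3$ does not embed even coarsely into Hilbert space (Andoni, Naor and Neiman, 2018). On $s$-point sets, sorting-based embeddings of $W_2$ have distortion polynomial in $s$ (Dym et al., 2025), and replacing $W_p$ by $W_1$ loses a factor $s^{1-1/p}$. We know of no published structure that meets the above aim for $p\ge2$ with a factor subpolynomial in $s$.

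**General norms:** Indyk (2001) obtained $c=O(\log\log m)$ for $\ell_\infty^m$, and hence for every norm whose unit ball has $m$ facets. This factor is optimal for a class of deterministic decision trees (Andoni et al., 2008). Later work treats symmetric norms (Andoni et al., 2017) and generalized Hamming distances (Andoni et al., 2021). For an arbitrary $d$-dimensional norm, Andoni, Naor, Nikolov, Razenshteyn and Waingarten (2018a; 2018b) obtained $O(\log d)$ in the cell-probe model and $d^{o(1)}$ with efficient queries.

The distance $W_\infty$ between $s$-point subsets of the line contains every bounded subset of $\ell_\infty^s$ isometrically: place coordinate $i$ in the $i$th of $s$ distant intervals. So Indyk's factor is the natural target for a bound that is uniform in $p$. However, a transport ball can have exponentially many facets. This leads to the following question.

*Can we search under every $p$-Wasserstein distance, and under its robust variants, with the approximation factor that is known for $\ell_\infty$?*

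### 1.1. Our Results

We answer this question positively. Throughout, $\varepsilon>0$ is a constant on which $O(\cdot)$ may depend, and $\log\log$ is read as at least $1$. The notation $\mathrm{poly}$ includes a polynomial dependence on the bit length of the input numbers, including the costs $\mathrm d^p$, written over a common denominator. A data structure has *overhead* $Z$ if its expected space, query time and preprocessing time are

$$N^{1+\varepsilon}\,\mathrm{poly}(Z),\qquad N^{\varepsilon}\,\mathrm{poly}(Z),\qquad \mathrm{poly}(N,Z).$$

**Wasserstein distance and its variants:** Our main application holds over every finite ground metric.

**Theorem 1.1.** *Let $(X,\mathrm d)$ be an $n$-point metric space, let $p\in[1,\infty]$, and let $k>0$. Suppose that the masses of all data and query distributions are multiples of $1/U$. For $W_p$, and for the $(p,k)$-RPW distance, there is a $c$-approximate near neighbor data structure with $c=O(\log\log(nU))$ and overhead $nU$. The factor $c$ does not depend on $p$, $k$ or the metric.*

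**Relations given by linear programs:** A *linear description of size $m$* presents a polytope as an affine image of a bounded set $\{u\in\mathbb R^m: u\ge0,\ Au=\mathbf b\}$. Let $\Delta_n$ be the probability simplex in $\mathbb R^n$. For a relation $K\subseteq\Delta_n\times\Delta_n$, let $K^t(x)$ be the set of points reachable from $x$ by $t$ steps of $K$. Intermediate points range over all of $\Delta_n$.

**Theorem 1.2.** *Let $K\subseteq\Delta_n\times\Delta_n$ be a reflexive, symmetric relation, given by a linear description of size $m$. Let $Y\subseteq\Delta_n$ consist of $N$ points whose coordinates are all at least $1/U$. There is an integer $c=O(\log\log(mnU))$ and a data structure with overhead $mnU$ with the following guarantee. For each query $x$ with $K^1(x)\cap Y\ne\emptyset$, it returns a point of $K^c(x)\cap Y$ with probability at least $0.99$.*

**Corollary 1.3.** *Every norm whose unit ball is given by a linear description of size $m$ has an $O(\log\log m)$-approximate near neighbor data structure with overhead $m$.*

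**Corollary 1.4.** *For uniform distributions on $s$ points of Euclidean space $\mathbb R^d$, and any $p\in[1,\infty]$, there is an $O(\log\log(s\log N))$-approximate near neighbor data structure for $W_p$. Its overhead is $d\,(s\log N)^{O(\min\{d,\log(s\log N)\})}$, which is polynomial in $s$ for fixed $d$ and quasi-polynomial in general.*

These results are theoretical. The polynomials have large degree, and the dependence on $U$ is polynomial rather than logarithmic. Unlike Indyk's structure, ours is randomized and its query time is not polylogarithmic in $N$.

The proof is guided by hypercontractivity (Ahlswede and Gács, 1976). Suppose a random walk along $K$ mapped $L_q$ into $L_{q'}$ with norm one, where $q'-1=(1+\varepsilon)(q-1)$. Averaging the variables of a linear program along this walk would keep them feasible. After $O(\log\log m)$ steps, bounds on their means would become simultaneous pointwise bounds.

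We do not have such a walk, so we replace each step by a convex program. If the program achieves the hypercontractive bound, we continue. Otherwise its dual solution gives a *filter* that a query can evaluate efficiently (Section 2). If no filter appears, a constant fraction of the data lies in a small ball (Section 3). A martingale construction turns this dichotomy into a data structure (Section 4).

The dichotomy between a separator and a dense ball goes back to Indyk (2001), and its combination with minimax to Andoni, Naor, Nikolov, Razenshteyn and Waingarten (2018a). Locality-sensitive filters are due to Becker et al. (2016). Panigrahy et al. (2010) and Ahle and Knudsen (2020) relate similarity search to expansion and hypercontractivity. The new ingredients here are the construction of filters from linear programs and the geometric argument of Section 3.

## 2. Filters from Convex Programs

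In this section, we define filters and show that, unless a filter can be found, bounds on averages can be upgraded to pointwise bounds.

We work in the setting of Theorem 1.2 and write $x\sim y$ for $(x,y)\in K$. Assume $\varepsilon\le1/30$ and put $\alpha:=(1+\varepsilon)/2$. Let $H$ be the maximum of $m$, $n$, $U$ and a sufficiently large constant depending on $\varepsilon$. Let $q_*\ge4$ be an absolute constant, fixed in Lemma 2.2, and put $\Gamma:=H^{50q_*}$. Inequalities between vectors are coordinatewise. "We can find" means in $\mathrm{poly}(N,H)$ time. Numerical precision is discussed in Appendix B.

### 2.1. Filters

Fix a *reference distribution* $\rho$ on $Y$. A *filter* consists of a distribution $\pi$ on a finite index set and, for each index $e$, two functions

$$a_e:Y\to[1/\Gamma,\Gamma],\qquad b_e:\Delta_n\to[1/\Gamma,\Gamma].$$

We require that $\pi$ and all the $b_e$ can be stored and evaluated in $\mathrm{poly}(H,\log N)$ space and time. Put $\bar a_e:=\mathbb E_{y\sim\rho}\,a_e(y)$, and define

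$$G(a,b,\bar a):=(ab)^\alpha\,\bar a^{-\varepsilon}+\varepsilon\bar a-\alpha(a+b),\qquad \mathrm{gain}(x,y):=\sum_e\pi_e\,G\big(a_e(y),b_e(x),\bar a_e\big).$$

In Section 4, the gain will be the growth rate of a potential that measures progress toward finding $y$ from $x$.

Let $w$ be a second distribution on $Y$. A filter is *$w$-good* if it comes with explicit numbers $\gamma(y)\in[-\Gamma,\Gamma]$ such that

$$\mathrm{gain}(x,y)\ge\gamma(y)\quad\text{for all }y\in Y\text{ and all }x\sim y,\qquad\text{and}\qquad \mathbb E_w\gamma\ge2/\Gamma .$$

We write $\|\cdot\|_q$ for the norm of $L_q(w)$. A statement holds for *almost all* $y$ if the exceptions have $w$-measure at most $H^{-2}$.

### 2.2. One Step

A *nested family* assigns a polytope $C_t(x)$ to each $x\in\Delta_n$ and each $t=0,\dots,T$, so that

$$x\sim x'\quad\Longrightarrow\quad C_t(x)\subseteq C_{t+1}(x').$$

The family must have a description of size $\mathrm{poly}(H,\log N)$ that allows linear optimization over $C_t(x)$ in polynomial time. An example is $C_t(x)=K^t(x)$. A *selection from $C_t$* is a choice of $u(y)\in C_t(y)$ for every $y\in Y$.

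**Lemma 2.1.** *Let $(C_t)$ be a nested family of nonempty polytopes. Let $f_e$ be at most $H^3$ explicit convex piecewise linear functions, with values in $[1/H,H^{10}]$ on these polytopes. Let $1+1/H\le q\le q_*$ and $q':=1+(1+\varepsilon)(q-1)$.*

*Suppose we are given a selection $u$ from $C_t$, where $t\le T-2$, with $\|f_e(u)\|_q\le1$ for all $e$. Then we can find either a $w$-good filter, or a selection $u'$ from $C_{t+2}$ with $\|f_e(u')\|_{q'}\le1+1/H$ for all $e$.*

*Proof.* For a distribution $\pi$ on the indices, let

$$\Psi_\pi(y):=\min_{z\in C_{t+2}(y)}\sum_e\pi_ef_e(z)^{q'}.$$

By the minimax theorem, with $u'$ ranging over selections from $C_{t+2}$,

$$V:=\min_{u'}\max_e\ \mathbb E_w f_e(u'(y))^{q'}=\max_\pi\ \mathbb E_w\Psi_\pi(y).$$

If $V\le1+1/H$, return an optimal $u'$. Otherwise, fix an optimal $\pi$. For a query $x$, let $u^*(x)$ minimize $\sum_e\pi_ef_e^{q'}$ over $C_{t+1}(x)$. Define the filter by

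$$a_e(y):=f_e(u(y))^q,\qquad b_e(x):=f_e(u^*(x))^{q'}.$$

Fix $x\sim y$ and suppress the arguments of $a_e$ and $b_e$. Both $u(y)$ and $u^*(x)$ lie in $C_{t+1}(x)$. By convexity of the $f_e$ and optimality of $u^*(x)$, the function

$$\vartheta\mapsto\sum_e\pi_e\big((1-\vartheta)f_e(u^*(x))+\vartheta f_e(u(y))\big)^{q'}$$

is minimized on $[0,1]$ at $\vartheta=0$. Its derivative there is therefore nonnegative. Also, $u^*(x)\in C_{t+2}(y)$. These two facts give

$$\sum_e\pi_e\,a_e^{1/q}\,b_e^{1-1/q'}\ \ge\ \sum_e\pi_eb_e\ \ge\ \Psi_\pi(y). \tag{1}$$

Put $\kappa:=(q-1)/(qq')$, so that $\kappa\varepsilon=1/q-1/q'$. Since $\kappa\le\min\{1/q',\,1-1/q'\}$, the four coefficients on the right side below are nonnegative. They sum to one. The weighted AM–GM inequality gives, for all $a,b,\bar a>0$,

$$a^{1/q}b^{1-1/q'}\le\kappa\,(ab)^\alpha\bar a^{-\varepsilon}+\kappa\varepsilon\,a\bar a+\Big(\frac1{q'}-\kappa\alpha\Big)a+\Big(1-\frac1{q'}-\kappa\alpha\Big)b .$$

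Equivalently,

$$\kappa\,G(a,b,\bar a)\ \ge\ a^{1/q}b^{1-1/q'}-\frac a{q'}-\Big(1-\frac1{q'}\Big)b+\kappa\varepsilon\,\bar a(1-a). \tag{2}$$

Averaging (2) over $\pi$ and applying (1), we obtain $\mathrm{gain}(x,y)\ge\gamma(y)$, where

$$\gamma(y):=\frac q{q-1}\Big(\Psi_\pi(y)-\sum_e\pi_ea_e(y)\Big)+\varepsilon\sum_e\pi_e\bar a_e\big(1-a_e(y)\big).$$

By assumption, $\mathbb E_wa_e\le1$ for every $e$. Hence $\mathbb E_w\gamma\ge V-1\ge1/H$. The required bounds on $a_e$, $b_e$ and $\gamma$ follow from the range of $f_e$, together with $q'\le2q_*$ and $q/(q-1)\le2H$. So the filter is $w$-good. $\square$

### 2.3. From Averages to Pointwise Bounds

We now iterate Lemma 2.1. The value of $T$ in the next lemma is fixed for the rest of the paper.

**Lemma 2.2.** *There is an integer $T=O(\log\log H)$ with the following property. Let $(C_t)_{t\le T}$ be a nested family of possibly empty polytopes in $[0,1]^E$, with $|E|\le H^2$. Suppose we are given points $u(y)\in C_0(y)$ for all $y$ in a set $S$ with $w(S)\ge1/2$. Let $\bar u\ge\mathbb E_w[u(y)\mid y\in S]$ have all entries at least $H^{-3}$.*

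*Then we can find a $w$-good filter, or else, for almost all $y\in Y$, the polytope $C_T(y)$ contains a point $u\le1.05\,\bar u$.*

*Proof.* We stop whenever Lemma 2.1 returns a filter. Assume that this never happens.

*Removing empty sets.* Add a coordinate $0$, and replace $C_t(x)$ by the convex hull of $\{0\}\times C_t(x)$ and the point $(1,\mathbf 0)$. The new family is nested and nonempty. For a point $z$ in one of its polytopes, define $v_0:=2z_0$ and $v_e:=2z_e/\bar u_e$. These values lie in $[0,H^4]$.

For $y\in S$, select $(1-\vartheta,\vartheta u(y))$ with $\vartheta=1/(2w(S))$. For other $y$, select $(1,\mathbf 0)$. Then every $v_e$, including $v_0$, has mean at most $1$.

It suffices to reach a selection in which, for almost all $y$, all the $v_e$ are at most $1.01$. Such a point has the form $(1-\vartheta',\vartheta'u)$ with $\vartheta'\ge0.495$ and $u$ in the original polytope. Then $u\le(1.01/0.99)\,\bar u$.

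*Reaching a large constant moment.* Let $\eta:=10^{-3}$ and $q_0:=1+\eta/(4\ln H)$. The bounds on the mean and range of $v_e$ give $\|v_e\|_{q_0}\le\exp(\eta)$. So the functions $f_e:=\max\{v_e,\eta\}/(1+3\eta)$ satisfy the hypothesis of Lemma 2.1.

Apply that lemma repeatedly, dividing the functions by $1+1/H$ after each application. Each application multiplies $q-1$ by $1+\varepsilon$, so $O(\log\log H)$ applications reach an exponent of at least $q_*$. The accumulated loss is at most $1+\eta$, and so $\|v_e\|_{q_*}\le1+5\eta$. For $\tau_0:=1+6\eta$,

$$\mathbb E_w(v_e-\tau_0)_+^2\le\tau_0^2\Big(\frac{1+5\eta}{1+6\eta}\Big)^{q_*}\le\eta^4,$$

where we choose $q_*$ to make the last inequality true.

*Removing the tail.* Suppose the current selection satisfies $\|(v_e-\tau)_+\|_2\le\delta$ for all $e$, where $H^{-5}<\delta\le\eta^2$. The functions $f_e:=\frac12\max\{(v_e-\tau)/\delta,\,1\}$ have $\|f_e\|_2\le1$. After $O(1)$ further applications of Lemma 2.1, we have $\|(v_e-\tau)_+\|_4\le3\delta$. Therefore

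$$\big\|(v_e-\tau-\sqrt\delta)_+\big\|_2\le\frac{\|(v_e-\tau)_+\|_4^2}{\sqrt\delta}\le9\delta^{3/2}\le\delta^{5/4}.$$

Start from $(\tau,\delta)=(\tau_0,\eta^2)$ and iterate the map $(\tau,\delta)\mapsto(\tau+\sqrt\delta,\ \delta^{5/4})$. After $O(\log\log H)$ rounds, $\delta\le H^{-5}$.

The increments $\sqrt\delta$ start at $\eta$ and shrink by a factor of at least $3$ per round. So the final pair satisfies $\tau+\sqrt\delta\le1+8\eta<1.01$. By Markov's inequality, $\Pr_w[v_e>\tau+\sqrt\delta]\le\delta$. A union bound over the at most $H^2+1$ coordinates gives the claim.

We applied Lemma 2.1 $O(\log\log H)$ times, and each application increased $t$ by two. $\square$

## 3. A Filter or a Heavy Ball

In this section, we show that a good filter exists unless $w$ has substantial mass in a ball of radius $T_0:=106\,T$. We then combine filters to obtain a guarantee for individual points.

We repeatedly use the following consequence of convexity and reflexivity. For all $z''\in\Delta_n$ and $\vartheta\in[0,1]$,

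$$z'\in K^t(z)\quad\Longrightarrow\quad \vartheta z'+(1-\vartheta)z''\in K^t\big(\vartheta z+(1-\vartheta)z''\big). \tag{3}$$

### 3.1. The Dichotomy

Let $\bar y:=\mathbb E_w\,y$. Its coordinates are at least $1/H$. Bringing the data close to $\bar y$ in total variation would not be enough, since under $W_\infty$ a tiny mass can determine the distance. Instead, we show that on much of the data, $K$ is comparable to a single norm.

**Lemma 3.1.** *For any $w$, we can find either a $w$-good filter, or a point $y_0$ with $w(y_0)>0$ and $w(K^{T_0}(y_0))\ge1/3$.*

*Proof.* We apply Lemma 2.2 at most four times, and assume that it never returns a filter.

**Step 1: points dominated by the mean.** Apply Lemma 2.2 with $C_t(x)=K^t(x)$, $S=Y$ and $\bar u=\bar y$. For almost all $y$,

$$\text{there is }z^+\in K^T(y)\text{ with }z^+\le2\bar y. \tag{4}$$

**Step 2: points that dominate the mean.** We claim that, for a set of $y$ of measure greater than $1/2$,

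$$\text{there is }z^-\in K^{2T}(y)\text{ with }z^-\ge\bar y/4. \tag{5}$$

For $0\le t\le2T$, define

$$D_t(x):=\Big\{\lambda\in\Delta_n:\ \sum_i\lambda_i z_i/\bar y_i\le\tfrac14\ \text{ for all }z\in K^{2T-t}(x)\Big\}.$$

This family is nested, because $K^{2T-t-1}(x')\subseteq K^{2T-t}(x)$ when $x\sim x'$. Linear programming duality gives it a description of polynomial size. By the minimax theorem, $D_0(y)=\emptyset$ implies (5).

Suppose, then, that $D_0(y)\ne\emptyset$ on a set of measure at least $1/2$. Choose a point of $D_0(y)$ for each such $y$. Apply Lemma 2.2, taking $\bar u$ to be their conditional mean plus $1/(20n)$ in each coordinate. Put $\hat\lambda:=1.05\,\bar u$, which has coordinate sum $1.1025$. For almost all $y$, some $\lambda\in D_T(y)$ satisfies $\lambda\le\hat\lambda$.

Apply Lemma 2.2 again, in the same way, to the nested family

$$C_t(x):=\{\hat\lambda-\lambda:\ \lambda\in D_{T+t}(x),\ \lambda\le\hat\lambda\}.$$

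Its points have coordinate sum $0.1025$. We obtain a vector $\hat d$ with coordinate sum $1.05\cdot0.1525<0.2$ such that, for almost all $y$, some $\lambda\in D_{2T}(y)$ satisfies

$$\lambda\ge\lambda^*:=(\hat\lambda-\hat d)_+ .$$

The coordinate sum of $\lambda^*$ lies in $[0.9,1]$.

The function $y\mapsto\sum_i\lambda^*_iy_i/\bar y_i$ is thus at most $1/4$ for almost all $y$, and at most $H$ for every $y$. Its mean is at most $1/4+1/H$. But its mean equals $\sum_i\lambda_i^*\ge0.9$. This contradiction proves the claim.

**Step 3: concentration in a norm.** Define the centrally symmetric polytope

$$B:=\{g-h:\ g\sim h,\ \ g,h\in K^{3T}(\bar y)\}.$$

Suppose $y$ satisfies (4). Then $z'':=2\bar y-z^+$ lies in $\Delta_n$. Every $z\in K^{2T}(y)$ belongs to $K^{3T}(z^+)$, so $(z+z'')/2\in K^{3T}(\bar y)$ by (3). Applying (3) once more, each step of a $K$-path of length at most $2T$ from $y$ is a vector in $2B$. Hence

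$$K^{2T}(y)\subseteq y+4T\cdot B\qquad\text{whenever $y$ satisfies (4).} \tag{6}$$

Since $Y$ is finite and $B$ is closed, we can choose $\xi>0$ so small that $B':=B+[-\xi,\xi]^n$ satisfies

$$y-y'\in16T\cdot B'\ \Longrightarrow\ y-y'\in16T\cdot B\qquad\text{for all }y,y'\in Y. \tag{7}$$

Let $\|\cdot\|$ be the norm with unit ball $B'$. Let $R$ be the least radius of a ball in this norm that is centered at a data point and has $w$-measure at least $1/2$.

This ball has a linear description $\Pi(F)$, where $F=\{u\ge0:Au=\mathbf b\}$ has at most $(6T+1)m+2n\le H^2$ variables. Delete the variables that vanish on $F$, and rescale the others to have maximum $1$. Averaging one maximizer per variable gives a point $u^\circ\in F$ whose entries are at least $H^{-2}$.

Consider the nested family $C_t(x):=\{u\in F:\Pi(u)\in K^t(x)\}$. Choose a preimage in $F$ for each data point in the ball, and let $u'$ be their conditional mean. Apply Lemma 2.2 with $\bar u:=u'+u^\circ/20$, and put $u^\dagger:=\bar u/1.05\in F$. For almost all $y$, some $u\in C_T(y)$ satisfies

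$$u\le1.1025\,u^\dagger\le\tfrac87u^\dagger.$$

Then $u'':=8u^\dagger-7u$ is nonnegative, so it lies in $F$. Since $u-u^\dagger=(u-u'')/8$ and $\Pi(F)$ has diameter $2R$, we get $\|\Pi(u)-\Pi(u^\dagger)\|\le R/4$.

Together with (6), this gives $\|y-\Pi(u^\dagger)\|\le4T+R/4$ on a set $Y'$ of measure at least $1-2H^{-2}$, all of whose points satisfy (4). The diameter of $Y'$ is at most $8T+R/2$. Minimality of $R$ implies $R\le8T+R/2$, so this diameter is at most $16T$. By (7), any two points of $Y'$ differ by a vector in $16T\cdot B$.

**Step 4: from the norm back to $K$.** The points of $Y'$ that satisfy (5) have measure at least $1/3$. Take two of them, $y$ and $y'$, and let $z$ and $z'$ be the corresponding points from (5). By (6), $z-z'\in24T\cdot B$. Write

$$z-z'=24T(g-h),\qquad g\sim h,\quad g\in K^{3T}(\bar y).$$

For $0\le j\le96T$, let $z_j:=z-\bar y/4-j(g-h)/4$. These vectors lie on the segment from $z-\bar y/4$ to $z'-\bar y/4$. So they are nonnegative and have coordinate sum $3/4$. By (3),

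$$z_j+g/4\ \sim\ z_j+h/4=z_{j+1}+g/4 .$$

Also by (3), the point $z=z_0+\bar y/4$ reaches $z_0+g/4$ in $3T$ steps, and $z_{96T}+g/4$ reaches $z'$ in $3T$ steps. Thus $y$ reaches $y'$ in

$$2T+3T+96T+3T+2T=T_0$$

steps. Any one of these points that has positive weight can serve as $y_0$. $\square$

### 3.2. A Filter for All Light Points

Let $\zeta:=\frac12\,9^{-1/\varepsilon}$. Call $y\in Y$ *heavy* for $\rho$ if $\rho(K^{T_0}(y))>\zeta$, and *light* otherwise.

**Lemma 3.2.** *For every $\rho$, we can find a filter with $\mathrm{gain}(x,y)\ge1/\Gamma$ for every light point $y$ and every $x\sim y$.*

*Proof.* If there are no light points, use the filter $a=b=1$. Otherwise, let $w$ be any distribution on the light points. We first show how to find a $w$-good filter.

Lemma 3.1 either gives one, or gives a light point $y_0$ with $w(K^{T_0}(y_0))\ge1/3$. In the second case, use a single index, with $b\equiv1$, with $a=1$ on $K^{T_0}(y_0)$, and with $a=\zeta$ elsewhere. Since $y_0$ is light, $\bar a\le2\zeta$. The gain is at least $(2\zeta)^{-\varepsilon}-2=7$ inside the ball and at least $-2$ outside. These bounds have $w$-mean at least $1$, so the filter is $w$-good.

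We now use the multiplicative weights theorem (Arora et al., 2012). Suppose an oracle answers every distribution $w$ on at most $N$ items with a vector $\gamma$ whose entries lie in $[-\Gamma,\Gamma]$ and satisfy $\mathbb E_w\gamma\ge2/\Gamma$. Then $O(\Gamma^4\log 2N)$ adaptive calls produce vectors whose average is at least $1/\Gamma$ in every entry.

Take the disjoint union of the index sets of the resulting filters, and average their distributions $\pi$. The gain of this filter is the average of their gains. $\square$

## 4. An $O(\log\log H)$-Approximate Data Structure

In this section, we prove Theorem 1.2. Set

$$\theta:=\Gamma^{-4},\qquad M:=\lceil\Gamma^{30}N^{\varepsilon}\rceil,\qquad L:=\lceil10\,\Gamma^6\ln M\rceil .$$

### 4.1. Runs

A *run* on a set $Y$ maintains a score $P_j(y)$ for each data point, for $j=0,\dots,L$. It also defines a score $Q_j(x)$ for every possible query. All scores start at $1$.

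At time $j$, let $\rho_j(y):=P_j(y)/|Y|$. Draw a *witness* from $\rho_j$ and store it. If $j<L$, construct the filter of Lemma 3.2 for $\rho_j$. Then, independently of the witness, draw index $e$ with probability $\theta\pi_e\bar a_e$, or a blank with the remaining probability.

- If $e$ is drawn, multiply $P_j(y)$ by $a_e(y)/\bar a_e$ and multiply $Q_j(x)$ by $b_e(x)/\bar a_e$.
- If a blank is drawn, multiply them by $\dfrac{1-\theta\langle\pi,a(y)\rangle}{1-\theta\langle\pi,\bar a\rangle}$ and $\dfrac{1-\theta\langle\pi,b(x)\rangle}{1-\theta\langle\pi,\bar a\rangle}$, respectively.

Both updates preserve $\sum_yP_j(y)=|Y|$, so each $\rho_j$ is a distribution. Every score is a positive martingale with mean $1$, and every multiplier is at most $\Gamma^2$. The run stores $\pi$, $\bar a$, the description of $b$, and the drawn symbol for each step. A query can therefore compute its own scores.

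**Lemma 4.1.** *If $x\sim y$ and $y$ is light for $\rho_j$, then, conditioned on the first $j$ symbols,*

$$\mathbb E\big[(P_{j+1}(y)\,Q_{j+1}(x))^\alpha\big]\ge(1+\Gamma^{-6})\,(P_j(y)\,Q_j(x))^\alpha .$$

*Proof.* Since $1-2\alpha=-\varepsilon$, the expected ratio equals

$$\theta\sum_e\pi_e(a_eb_e)^\alpha\bar a_e^{-\varepsilon}+(1-\theta\langle\pi,a\rangle)^\alpha(1-\theta\langle\pi,b\rangle)^\alpha(1-\theta\langle\pi,\bar a\rangle)^{-\varepsilon}.$$

By Taylor expansion, this is at least

$$1+\theta\cdot\mathrm{gain}(x,y)-O(\theta^2\Gamma^2)\ \ge\ 1+\Gamma^{-5}-O(\Gamma^{-6})\ \ge\ 1+\Gamma^{-6}. \qquad\square$$

### 4.2. The Search Tree

**Data Structure:** Each node is associated with a nonempty subset of the data, which we again call $Y$. The root has the whole data set. A node makes an independent run for each $i=M,\dots,M^5$. Run $i$ has threshold $\ell_i:=iM^{-7\varepsilon}$ and defines the set

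$$Y_i:=\{y\in Y:\ \max_jP_j(y)\ge\ell_i\}.$$

If $Y_i$ is nonempty, we build a child on it recursively, with fresh randomness.

**Query Procedure:** At a node, test every witness for membership in $K^{T_0+1}(x)$ by linear programming, and return one if it passes. Otherwise, visit every child $i$ whose run satisfies $\max_jQ_j(x)\ge\ell_i$.

**Lemma 4.2.** *Fix a node containing $y$, and a query $x\sim y$. With probability at least $1-\exp(-M^\varepsilon)$, either some witness passes, or the query visits a child that contains $y$.*

*Proof.* Consider one run. Let $J$ be the first time $j$ at which $y$ is heavy for $\rho_j$, or $\max\{P_j(y),Q_j(x)\}\ge M$, or $j=L$. Write $P:=P_J(y)$, $Q:=Q_J(x)$ and $Z:=\min\{P,Q\}$.

We have $P,Q\le\Gamma^2M\le M^2$. Hence $(PQ)^\alpha\le M^4$ and $(PQ)^\alpha\le M^{2\varepsilon}\sqrt{PQ}$. By optional stopping and Lemma 4.1, $\mathbb EP=\mathbb EQ=1$ and

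$$\mathbb E\big[(PQ)^\alpha(1+\Gamma^{-6})^{-J}\big]\ge1. \tag{8}$$

The event $J=L$ contributes at most $1/4$ to (8), by the choice of $L$.

Call the scores *balanced* if $Z\ge M^{-6\varepsilon}\max\{P,Q\}$. Unbalanced scores satisfy $(PQ)^\alpha\le M^{-\varepsilon}(P+Q)$, so they contribute at most $2M^{-\varepsilon}\le1/4$. Hence one of the following two events contributes at least $1/4$.

*Case 1: $y$ is heavy for $\rho_J$.* This event then has probability at least $M^{-4}/4$. Given the event, the witness drawn at time $J$ lies in $K^{T_0}(y)\subseteq K^{T_0+1}(x)$ with probability at least $\zeta$. Summed over the runs, the success probabilities are at least $\zeta M/8$.

*Case 2: the scores are balanced and $\max\{P,Q\}\ge M$.* Call this event $\mathcal E$. On $\mathcal E$ we have $(PQ)^\alpha\le M^{5\varepsilon}Z$, so

$$\mathbb E[Z\,\mathbf 1_{\mathcal E}]\ge M^{-5\varepsilon}/4 .$$

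Also, $M^{1+\varepsilon}\le M^{7\varepsilon}Z\le M^5$ on $\mathcal E$. So at least $M^{7\varepsilon}Z/2$ of the thresholds $\ell_i$ are at most $Z$. Run $i$ succeeds if its value of $Z$ is at least $\ell_i$. All runs have the same distribution, so the success probabilities sum to at least

$$\sum_i\Pr[Z\ge\ell_i]\ \ge\ \tfrac12M^{7\varepsilon}\,\mathbb E[Z\,\mathbf 1_{\mathcal E}]\ \ge\ M^{2\varepsilon}/8 .$$

In both cases the sum is at least $M^\varepsilon$. The lemma follows because the runs are independent. $\square$

**Efficiency:** At each time, the data scores sum to $|Y|$. Hence

$$|Y_i|\le(L+1)\,|Y|/\ell_i\le|Y|/\sqrt M ,$$

where we used $L+1\le M^{1/4}$ and $7\varepsilon\le1/4$. The depth of the tree is therefore at most $2\log_MN\le2/\varepsilon$.

By the maximal inequality for nonnegative martingales, a given score reaches $\ell_i$ with probability at most $1/\ell_i$. So a fixed data point enters at most $\sum_i1/\ell_i\le M^{8\varepsilon}$ children of a node in expectation. The same holds for a fixed query. Over the whole tree, each meets $O(N^{16\varepsilon})$ nodes in expectation.

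A node takes $M^5L\cdot\mathrm{poly}(H,\log N)\le N^{6\varepsilon}\mathrm{poly}(H)$ space and query time, and is built in $\mathrm{poly}(N,H)$ time. Every node contains a data point. The expected space is thus $N^{1+22\varepsilon}\mathrm{poly}(H)$, and the expected query time is $N^{22\varepsilon}\mathrm{poly}(H)$.

**Correctness:** Every returned point lies in $K^{T_0+1}(x)$. If $x\sim y$ for some data point $y$, apply Lemma 4.2 from the root downward, following a child that contains $y$. The query fails with probability at most $(2/\varepsilon+1)\exp(-M^\varepsilon)\le0.01$.

Replacing $\varepsilon$ by $\varepsilon/22$ proves Theorem 1.2, with $c=T_0+1=O(\log\log H)$.

## 5. Wasserstein Distance and Its Variants

In this section, we derive Theorem 1.1 and Corollary 1.3. The proof of Corollary 1.4 is in Appendix A.

### 5.1. Transport Distances

For $r,\beta\ge0$, define

$$K_{r,\beta}:=\{(\mu,\nu)\in\Delta_n\times\Delta_n:\ W_{p,1-\beta}(\mu,\nu)\le r\}.$$

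This relation is reflexive and symmetric. It has a linear description of size $O(n^2)$, whose variables are a partial plan and slack variables. For $p=\infty$, we omit the pairs at distance greater than $r$.

The condition $W_p\le r$ is the relation $K_{r,0}$. The condition that the $(p,k)$-RPW distance is at most $r$ is the relation $K_{kr,r}$.

To make all coordinates positive, put $\xi:=1/(8U)$ and $\tilde\mu:=(1-\xi)\mu+\xi\,\mathrm{unif}$, where $\mathrm{unif}$ is the uniform distribution on $X$.

**Lemma 5.1.** *Let the masses of $\mu$ and $\nu$ be multiples of $1/U$.*

*(i) If $(\mu,\nu)\in K_{r,\beta}$, then $(\tilde\mu,\tilde\nu)\in K_{r,\beta}$.*

*(ii) If $\tilde\nu\in K_{r,\beta}^{\,c}(\tilde\mu)$, then $(\mu,\nu)\in K_{2cr,\,2c\beta}$.*

*Proof.* Part (i) follows from (3).

For part (ii), complete each of the $c$ partial plans to a coupling, and mark the added mass as discarded. Glue these couplings into a random sequence of $c+1$ points. With probability at least $1-c\beta$, no step is discarded. By Minkowski's inequality, the endpoints on this event form a partial plan between $\tilde\mu$ and $\tilde\nu$ of cost at most $cr$.

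Deleting at most $\xi$ mass for each marginal gives a partial plan $\sigma$ between $\mu$ and $\nu$. Its mass is at least $1-c\beta-2\xi$, and its cost is at most $cr$. If $c\beta\ge2\xi$, we are done.

Otherwise, $\sigma$ leaves less than $4\xi=1/(2U)$ mass untransported. By total unimodularity, every vertex of the polytope of partial plans has entries in $\frac1U\mathbb Z$. So each vertex is either a full plan or leaves at least $1/U$ untransported.

Write $\sigma$ as a convex combination of vertices. The full plans receive total weight greater than $1/2$. Their normalized mixture is a full plan that is pointwise at most $2\sigma$, and its cost is at most $2cr$. $\square$

*Proof of Theorem 1.1.* Apply Theorem 1.2 to the appropriate relation and to the distributions $\tilde\nu$ for $\nu\in Y$. Their coordinates are at least $1/(8nU)$. Answer a query $\mu$ by searching for $\tilde\mu$. By Lemma 5.1, the approximation factor is $2c=O(\log\log(nU))$. $\square$

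### 5.2. Norms

*Proof of Corollary 1.3.* The dimension $d$ of the norm is at most $m$. Identify $\mathbb R^d$ with the affine hull of $\Delta_{d+1}$, and transfer the norm. Choose the scale of this identification so that all points within distance $r$ of $Y$ have coordinates at least $1/(2d+2)$. A query outside the simplex then has no near neighbor.

On the simplex, the relation $\|x-y\|\le r$ is reflexive and symmetric, and it has a linear description of size $O(m)$. A path of $c$ steps has length at most $cr$. Theorem 1.2 completes the proof. $\square$

## A. Missing Proofs and Details of Section 5

*Proof of Corollary 1.4.* Let $\Lambda:=\lceil Cs\log N\rceil$ for a large constant $C$, and rescale so that $r=\Lambda$. We reduce the ground space to a collection of finite tori.

**One copy:** Let $\mathcal J$ be a Gaussian map to dimension $d'=O(\log\Lambda)$, or the identity if $d$ is smaller. By the Johnson–Lindenstrauss lemma, $\mathcal J$ preserves any $s^2$ prescribed distances within a factor $2$, except with probability $\Lambda^{-2}$. Draw $\omega$ uniformly from $[1/2,1]$, and define

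$$\phi(v):=\lfloor\omega\,\mathcal Jv\rfloor\bmod\Lambda^8\ \in\ (\mathbb Z/\Lambda^8\mathbb Z)^{d'} .$$

Give the torus its Euclidean quotient metric $\mathrm d'$. Rounding changes a distance by at most $\sqrt{d'}\le r$.

Consider a pair $v,v'$ whose distance is preserved by $\mathcal J$ within a factor $2$. Then

$$\mathrm d'(\phi(v),\phi(v'))\le2\|v-v'\|+r. \tag{9}$$

If every coordinate of $\mathcal J(v-v')$ has absolute value at most $\Lambda^8/2$, the torus distance is at least $\|v-v'\|/4-r$. Otherwise, some coordinate of $\omega\mathcal J(v-v')$ is uniform on an interval of length at least $\Lambda^8/4$. It is within $\Lambda^5+1$ of a multiple of $\Lambda^8$ with probability $O(\Lambda^{-3})$. So for two fixed $s$-point sets, with probability at least $1/2$, all cross pairs satisfy

$$\mathrm d'(\phi(v),\phi(v'))\ge\min\{\|v-v'\|/4-r,\ \Lambda^5\}. \tag{10}$$

**Many copies:** Take $h:=\lceil\log_2N\rceil+7$ independent maps. Represent a distribution by its $h$ images. Mix each image with the uniform distribution as in Section 5.1, with $U=s$, and give it total mass $1/h$.

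On the simplex over the disjoint union of the tori, relate two points if some plan between them keeps mass within each torus and, after multiplication by $h$, has cost at most $3r$ in each torus. This relation satisfies the hypotheses of Theorem 1.2 with $H=\Lambda^{O(d')}$. It gives $c=O(\log\log\Lambda)$ and the stated overhead.

**Correctness:** Fix a query that has a near neighbor. By (9), the two are related with probability at least $1-h\Lambda^{-2}\ge0.99$. With probability at least $0.99$, every data distribution satisfies (10) against the query in at least one copy.

By Lemma 5.1, the returned distribution is within $6cr<\Lambda^4$ of the query in every copy. An optimal plan can be taken to be a matching whose edges have mass $1/s$, so it uses no edge of length $\Lambda^5$ or more. In a copy that satisfies (10), this matching has cost at most $4(6c+1)r$ in $\mathbb R^d$. The total success probability is at least $0.97$. $\square$

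## B. Numerical Details

Every polytope above has a linear program of polynomial size, or is the convex hull of such a polytope and a point. The ellipsoid method therefore solves the convex programs in Lemma 2.1 to exponentially small additive error in polynomial time, with feasible rational solutions (Grötschel et al., 1988).

Exact optimality of $u^*(x)$ is used only in (1). The one-variable function in the proof of (1) has second derivative at most $\mathrm{poly}(H)$. An objective error $\delta$ thus changes (1) by at most $\mathrm{poly}(H)\sqrt\delta$. This is absorbed by the gap between the proved mean gain $1/H$ and the required gain $2/\Gamma$. The same gap allows the test $V\le1+1/H$ to be made approximately.

We keep $w$, $\pi$, the scores and the sampling probabilities to $\mathrm{poly}(H,\log N)$ bits, and we round the vectors $\bar u$ upward. The constants in Sections 3 and 4 have room for these errors. The values $R$ and $\xi$ in Lemma 3.1 come from linear programs involving two data points, so they have polynomial bit length. Finally, irrational costs $\mathrm d^p$ can be rounded down, and the budget $r^p$ rounded up, by a total factor of at most $2$. This at most doubles the approximation factor.
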